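# The Fastest Cluster for STSyn: Splitting a Computing Budget Under Straggler-Tolerant Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local SGD scheme STSyn ends a round once $K$ of $M$ workers have each completed $U$ local updates of exponential duration. Its runtime has been analyzed for identical workers. This paper asks whether identical workers make the best use of a given total computing speed. Classical results answer this for $U=1$, $K=1$ and $K=M$. We prove that, for all $K,U,M$ and every deadline, the probability of finishing in time is maximized by dividing the speed equally among some workers and giving none to the others. Identical workers are best for all deadlines if and only if $(1-1/M)^{KU}\ge 1-K/M$. They minimize the average runtime up to a second explicit threshold. Once $K$ is large, an equal split over a subset exactly minimizes the average runtime for every $M$. Whatever the speeds, a round collects on average more than $(K-1)c_U$ local updates, with a sharp constant $c_U$; for example, $c_2\approx3.35$.

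**Index Terms.** Local SGD, straggler tolerance, resource allocation, order statistics.

## I. Introduction

In local stochastic gradient descent (local SGD), workers take several gradient steps between synchronizations [1]. A server that waits for all of them is held up by the slowest. Zhu, Zhang and Wang [2] avoid this with STSyn. Each worker sends an acknowledgment after $U$ updates and keeps computing, and the $K$th acknowledgment ends the round. For identical workers, they derive the average runtime and the average number of local updates.

We ask whether that cluster is the best case among all clusters with the same total speed. Two effects compete. Additional workers protect against stragglers, but a worker that stops short of $U$ updates has used speed without bringing the round closer to its end. The answer also determines how many updates a round is guaranteed to collect on average when the speeds are unknown.

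**Choosing the Amount of Redundancy:** The runtime of waiting for the fastest $K$ workers is analyzed in [3], and the level of redundancy is optimized in [4], [5]. These analyses assume identical workers. Unequal speeds are treated in [6], where they are given and the algorithm is optimized up to a logarithmic factor.

**Comparing Equal and Unequal Speeds:** For $U=1$, equal speeds make every order statistic stochastically smallest [7]. For $U>1$, they are best when $K=M$ and worst when $K=1$ [8]. Later work sharpens the extreme cases. For $U=1$, Bon and Păltănea [9] find the best comparison with a homogeneous sample, and Yu [10] proves a comparison in the star order. For $K=M$, Long [11] shows that equal probabilities minimize the variance in the corresponding coupon problem. To our knowledge, the optimal speeds were unknown for $U\ge2$ and $1<K<M$, the range for which STSyn is designed.

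**Allocating a Budget:** Derman, Lieberman and Ross [12] pose the general problem of funding a $k$-out-of-$n$ system and obtain structural results under convexity or concavity conditions. We borrow from them and from Hoeffding [13] the device of perturbing a few coordinates at a time. Symmetry alone does not force an equal split over a subset: such splits can be suboptimal in the related storage problem [14].

### A. Our Contributions

- First, we solve the allocation problem for every deadline and all $K,U,M$. The optimum is an equal split over a subset, whose size is nondecreasing in the deadline.
- Second, we give a necessary and sufficient condition for identical workers to be best at all deadlines.
- Finally, we minimize the average runtime exactly for all $K$ when $M$ is below an explicit threshold, and for all $M$ when $K$ is large. In the remaining range we prove only upper and lower bounds on it.

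Section II formulates the problem and Section III gives the allocation rule. Section IV states the theorems, Section V evaluates them, and Section VI lists open questions. Proofs are in the appendices.

**Notations:** Vectors are bold, $\partial_m$ is the derivative in coordinate $m$, and $\Delta_M$ is the probability simplex in $\mathbb R^M$. The $k$th elementary symmetric polynomial is $e_k$, with $e_0=1$ and $e_{-1}=0$. Asymptotic notation refers to $K\to\infty$ with $U$ fixed.

## II. Problem Formulation

### A. System Model

Worker $m\in\{1,\dots,M\}$ has speed $\lambda_m\ge0$ and is called *active* if $\lambda_m>0$. Its updates take independent exponential times of rate $\lambda_m$. It therefore acknowledges at time $\Gamma_m/\lambda_m$, where the $\Gamma_m$ are independent with density and distribution function

$$q(x)=\frac{x^{U-1}e^{-x}}{(U-1)!},\qquad Q(x)=\int_0^xq(v)\,dv .$$

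The runtime $T(\boldsymbol\lambda)$ of a round is the $K$th smallest acknowledgment time. It is infinite if fewer than $K$ workers are active. As in [2], communication takes no time.

Since $T(c\boldsymbol\lambda)=T(\boldsymbol\lambda)/c$, we normalize $\boldsymbol\lambda\in\Delta_M$. For $K\le n\le M$, let $\mathbf u_n$ give speed $1/n$ to each of the first $n$ workers. An allocation is *flat* if it is a permutation of some $\mathbf u_n$. The cluster of [2] is $\mathbf u_M$.

### B. Preliminaries

**Boundary Cases.** For every deadline, $\mathbf u_M$ is optimal if $U=1$ [7], and $\mathbf u_1$ is optimal if $K=1$ [8]. From now on, $U\ge2$ and $2\le K\le M$.

**Consecutive Order Statistics.** We use a theorem of Bapat and Kochar [15]. Let independent variables have positive differentiable densities $g_1,\dots,g_n$ on $(0,\infty)$, with each $g_{i+1}/g_i$ nondecreasing. If $f_k$ is the density of their $k$th order statistic, then $f_k/f_{k-1}$ is nondecreasing. Acknowledgment times satisfy the hypothesis when the active workers are sorted by decreasing speed.

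### C. Performance Metrics

We consider the deadline probability $\Pr[T(\boldsymbol\lambda)\le t]$, the average runtime $\bar T(\boldsymbol\lambda)=\mathbb E[T(\boldsymbol\lambda)]$, and the average rate $h(\boldsymbol\lambda)=\mathbb E[1/T(\boldsymbol\lambda)]$. These metrics describe a single round and do not measure training accuracy.

Let $U_m$ be the number of updates that worker $m$ completes in the round. All completions together form a Poisson process of rate one, so Wald's identity gives

$$\mathbb E\Big[\sum_mU_m\Big]=\bar T(\boldsymbol\lambda).\tag{1}$$

The left side is unchanged when all speeds are rescaled. Thus $\min_{\Delta_M}\bar T$ is the smallest average number of updates that a round can collect on any cluster of $M$ workers.

## III. Flat Allocation of the Computing Speed

On flat allocations the three metrics are explicit. We write

$$P_n(t)=\Pr\big[\mathrm{Bin}(n,Q(t/n))\ge K\big],\qquad \bar T_n=n\,\mathbb E[\Gamma_{K:n}],\qquad h_n=\frac1n\,\mathbb E\Big[\frac1{\Gamma_{K:n}}\Big],$$

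where $\Gamma_{K:n}$ is the $K$th smallest of $n$ independent copies of $\Gamma_1$. The proposed rule evaluates the relevant formula for $n=K,\dots,M$ and uses the best $\mathbf u_n$. This cluster has $n-K$ spare workers, each as fast as the others.

Two sizes govern the outcome:

$$n_0=\max\Big\{n\ge K:\Big(1-\frac1n\Big)^{KU}\ge1-\frac Kn\Big\},\qquad n_1=\min\{n\ge K:h_{n+1}\le h_n\}.$$

To describe their growth, let $s_U\in(0,1)$ solve $1-s=e^{-Us}$. Next, the function $xq(x)-Q(x)$ starts at $0$, increases until $U-1$, and then decreases to $-1$. Hence $Q(x)/x$ increases up to a unique point $x_U>U-1$ and decreases afterwards. Put

$$\kappa_U=Q(x_U),\qquad c_U=\frac{x_U}{Q(x_U)}=\min_{x>0}\frac{x}{Q(x)}.$$

The constant $c_U$ also appears as the threshold for the $(U+1)$-core of a random graph [16].

*Merits of Flat Allocation:* The rule replaces a nonconcave problem in $M-1$ dimensions by a comparison of $M-K+1$ numbers. One might expect to gain by adding a slower worker when the ideal size falls between two integers. Theorem 1 shows that this never helps to meet a deadline.

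## IV. Performance Analysis

### A. Probability of Meeting a Deadline

**Theorem 1:** *For every $t>0$, every maximizer of $\Pr[T(\boldsymbol\lambda)\le t]$ over $\Delta_M$ is flat. Consequently,*

$$\max_{\boldsymbol\lambda\in\Delta_M}\Pr[T(\boldsymbol\lambda)\le t]=\max_{K\le n\le M}P_n(t).$$

*Proof:* See Appendix B. ∎

*Remark:* Maximizers are also flat for shifted exponential update times $(\delta+\mathrm{Exp}(1))/\lambda_m$, provided that $t>KU\delta$. Indeed, an optimum wastes no speed on a worker with $\lambda_mt\le U\delta$. On its active workers the numbers $\lambda_mt-U\delta$ are positive and have a fixed sum, so Theorem 1 makes them equal.

**Theorem 2:** *Identical workers maximize $\Pr[T(\boldsymbol\lambda)\le t]$ for all $t>0$ if and only if*

$$\Big(1-\frac1M\Big)^{KU}\ge1-\frac KM,\tag{2}$$

*or equivalently $M\le n_0$. For any $M$, the largest optimal size $n(t)$ is nondecreasing in $t$. It equals $\min\{M,n_0\}$ for small $t$ and $M$ for large $t$. Moreover, $K/n_0\to s_U$.*

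*Proof:* See Appendix C. ∎

Condition (2) says that $KU$ updates, assigned to workers independently and uniformly, reach at most $K$ distinct workers on average. It always holds for $U=1$ and for $K=M$, and it fails for $K=1<M$ when $U\ge2$. It therefore agrees with all three classical cases.

### B. Average Runtime and Number of Local Updates

**Theorem 3:** *Every maximizer of $h$ over $\Delta_M$ is flat, and $\mathbf u_{\min\{M,n_1\}}$ is one of them. If $M\le n_1$, then $\mathbf u_M$ is the unique minimizer of $\bar T$. For every $M$ and $\boldsymbol\lambda\in\Delta_M$,*

$$\bar T(\boldsymbol\lambda)\ge\frac1{h_{n_1}}>(K-1)c_U.\tag{3}$$

*Moreover, $K/n_1\to\kappa_U$ and $\bar T_{n_1}/K\to c_U$, so the constant in (3) is sharp.*

*Proof:* See Appendix D. ∎

By (1), when $M\le n_1$, the average number of local updates for identical workers is a lower bound for every cluster of that size. For arbitrary $M$ and large $K$, (3) raises the obvious guarantee of $U$ updates per acknowledgment to nearly $c_U$.

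**Theorem 4:** *For each $U$ there is a $K_0$ such that, for all $K\ge K_0$ and all $M\ge K$, every minimizer of $\bar T$ over $\Delta_M$ is flat. It has $\min\{M,K/\kappa_U\}+o(K)$ active workers, uniformly in $M$.*

*Proof:* See Appendix E. ∎

Together, Theorems 2–4 give three regimes.

**Corollary 1:** *Let $K\to\infty$ with $K/M\to\kappa$. The following hold for all large $K$.*

1. *If $\kappa>s_U$, identical workers are optimal for every deadline.*
2. *If $\kappa_U<\kappa<s_U$, they minimize the average runtime but are suboptimal for short deadlines.*
3. *If $\kappa<\kappa_U$, they do not minimize the average runtime. The optimum uses $(1+o(1))K/\kappa_U$ equally fast workers.*

## V. Numerical Examples

The values below come from the formulas of Section III.

| $U$ | $s_U$ | $\kappa_U$ | $c_U$ |
|---|---|---|---|
| 2 | 0.797 | 0.535 | 3.35 |
| 3 | 0.940 | 0.657 | 5.15 |
| 4 | 0.980 | 0.718 | 6.80 |
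| 5 | 0.993 | 0.756 | 8.37 |

**Effect of the Deadline.** One example in [2] has $(M,K,U)=(40,30,2)$. Here $n_0=37$. For short deadlines it is optimal to give three workers no speed, while for long deadlines all forty should be used.

**Effect of the Ratio $K/M$.** For $0<\kappa<\kappa_U$, the ratio $\bar T_M/\min\bar T$ tends to $Q^{-1}(\kappa)/(\kappa c_U)$. The main experiments of [2] use $K/M=1/4$ and $U=10$. In a large cluster with these proportions, identical workers take about twice the optimal time per round.

## VI. Conclusion

We determined the fastest division of a computing budget for STSyn at every deadline, and characterized when identical workers are best at all deadlines. We also minimized the average runtime when $M\le n_1$ or $K\ge K_0$.

Our proof gives no explicit value of $K_0$. For $K<K_0$ and $M>n_1$, we have shown only that $1/h_{n_1}\le\min\bar T\le\min_{K\le n\le M}\bar T_n$. We conjecture that the upper bound is an equality. It is also open which other update-time distributions admit flat optima.

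## References

[1] S. U. Stich, "Local SGD converges fast and communicates little," in *Proc. ICLR*, 2019.

[2] F. Zhu, J. Zhang, and X. Wang, "STSyn: Speeding up local SGD with straggler-tolerant synchronization," arXiv:2210.03521, 2022.

[3] S. Dutta, J. Wang, and G. Joshi, "Slow and stale gradients can win the race," arXiv:2003.10579, 2020.

[4] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," arXiv:1512.02673, 2015.

[5] P. Peng, E. Soljanin, and P. Whiting, "Diversity/parallelism trade-off in distributed systems with redundancy," arXiv:2010.02147, 2020.

[6] G. Begunov and A. Tyurin, "Do we need asynchronous SGD? On the near-optimality of synchronous methods," arXiv:2602.03802, 2026.

[7] G. Pledger and F. Proschan, "Comparisons of order statistics and of spacings from heterogeneous distributions," in *Optimizing Methods in Statistics*. Academic Press, 1971.

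[8] L. Sun and X. Zhang, "Stochastic comparisons of order statistics from gamma distributions," *J. Multivariate Anal.*, vol. 93, 2005.

[9] J.-L. Bon and E. Păltănea, "Comparison of order statistics in a random sequence to the same statistics with i.i.d. variables," *ESAIM Probab. Stat.*, vol. 10, 2006.

[10] Y. Yu, "On stochastic comparisons of order statistics from heterogeneous exponential samples," arXiv:1607.06564, 2016.

[11] C. D. Long, "Terminal defects, growing multiplicity, and variance extremality in the double Dixie cup problem," arXiv:2604.25108, 2026.

[12] C. Derman, G. J. Lieberman, and S. M. Ross, "Optimal allocations in the construction of k-out-of-n reliability systems," *Management Sci.*, vol. 21, 1974.

[13] W. Hoeffding, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 27, 1956.

[14] D. Leong, A. G. Dimakis, and T. Ho, "Distributed storage allocations," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

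[15] R. B. Bapat and S. C. Kochar, "On likelihood-ratio ordering of order statistics," *Linear Algebra Appl.*, vol. 199, 1994.

[16] B. Pittel, J. Spencer, and N. Wormald, "Sudden emergence of a giant k-core in a random graph," *J. Combin. Theory Ser. B*, vol. 67, 1996.

[17] S. Karlin, *Total Positivity*. Stanford Univ. Press, 1968.

## Appendix A: Auxiliary Lemmas

Let $P(\mathbf x)$ be the probability of at least $K$ successes in independent trials with success probabilities $Q(x_m)$. Then $\Pr[T(\boldsymbol\lambda)\le t]=P(t\boldsymbol\lambda)$. Since $Q(x)=\Pr[\mathrm{Poisson}(x)\ge U]$, we have

$$R(x):=\frac{1-Q(x)}{q(x)}=\sum_{i=0}^{U-1}\frac{(U-1)!}{(U-1-i)!}x^{-i},\qquad r(x):=\frac{Q(x)}{q(x)}=\sum_{i\ge1}\frac{(U-1)!}{(U-1+i)!}x^i .$$

Both functions are strictly convex, with $R'<0<r'$, and $-R'$ is convex. Put $\alpha=-R'/R$ and $\beta=r'/r$. The series show that $\log R$ and $\log r$ are strictly convex in $\log x$. Hence $A(x)=x\alpha(x)$ strictly decreases and $B(x)=x\beta(x)$ strictly increases. In particular, $\alpha$ decreases.

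For active workers $i\ne j$, let $a$ and $b$ be the probabilities of exactly $K-1$ and exactly $K-2$ successes among the other workers. Conditioning on trial $j$ gives

$$\partial_iP=q(x_i)\big[a+(b-a)Q(x_j)\big]=q(x_i)q(x_j)\big[aR(x_j)+b\,r(x_j)\big].\tag{4}$$

If more than $K$ workers are active, then $a,b>0$ and

$$c_{ij}:=\frac ba=\frac{e_{K-2}(\boldsymbol\omega)}{e_{K-1}(\boldsymbol\omega)},\qquad \omega_m=\frac{r(x_m)}{R(x_m)}\quad(m\ne i,j).\tag{5}$$

This ratio is homogeneous of degree $-1$ in $\boldsymbol\omega$. It is also nonincreasing in each $\omega_m$. Indeed, its derivative has the sign of $e_{K-3}e_{K-1}-e_{K-2}^2$ in the remaining variables, which is nonpositive by Newton's inequalities.

**Lemma 1:** *For $0<y<x$,*

$$(x-y)\max\{\beta(x),\beta(y)\}\le\frac{r(x)}{r(y)}-1,\qquad 1-\frac{R(x)}{R(y)}<(x-y)\frac{\alpha(x)+\alpha(y)}2 .$$

*Proof.* The trapezoid bound for the convex function $-R'$ gives

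$$R(y)-R(x)\le\frac{x-y}2\big[\alpha(y)R(y)+\alpha(x)R(x)\big].$$

Dividing by $R(y)>R(x)$ proves the second inequality.

The bound on $\beta(y)$ is the tangent inequality for $r$ at $y$. The bound on $\beta(x)$ is the tangent inequality for $1/r$ at $x$, so it remains to show that $1/r$ is convex. Write $r(x)=x\int_0^1(1-s)^{U-1}e^{xs}ds$, and let $W$ have density proportional to the integrand. Then

$$\beta=\frac1x+\mathbb EW,\qquad \beta'=-\frac1{x^2}+\operatorname{Var}W .$$

The density of $W$ is log-concave, so its hazard rate increases and $\mathbb E(W-s)_+\le\mathbb E[W]\Pr[W>s]$. Integrating over $s\ge0$ gives $\operatorname{Var}W\le(\mathbb EW)^2$. Therefore $(1/r)''=(\beta^2-\beta')/r>0$. ∎

Let $\tau_p(\boldsymbol\lambda)$ be the $p$-quantile of $T(\boldsymbol\lambda)$. The next lemma is the Erlang counterpart of [10, Theorem 2], which treats exponential variables by a different method.

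**Lemma 2:** *Let $n>K$, and let $\boldsymbol\lambda$ have between $K$ and $n$ active workers. Then $\tau_p(\boldsymbol\lambda)/\tau_p(\mathbf u_n)$ is nondecreasing in $p\in(0,1)$.*

*Proof.* By continuity of quantiles, assume that there are exactly $n$ workers and all are active. Put $\mathcal D=\sum_mx_m\partial_m$ and $G=\mathcal DP$. Then $d\log\tau_p/dp=1/G(\tau_p\boldsymbol\lambda)$. It therefore suffices to show that the constant vector maximizes $G$ on each level set of $P$ in $(0,\infty)^n$.

Intersect the level set with a cube $[\epsilon,1/\epsilon]^n$ that meets it, and suppose that a maximizer $\mathbf x$ on this compact set is not constant. Let $\gamma_m=A(x_m)+B(x_m)=\mathcal D\log\omega_m$. Choose $i$ with the largest $\gamma_i$, and any $j$ with $x_j\ne x_i$. By the monotonicity and homogeneity of (5), $\gamma_0:=-\mathcal D\log c_{ij}$ is a convex combination of the other $\gamma_m$. Hence $\gamma_0\le\gamma_i$.

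For $l\in\{i,j\}$, put

$$\psi_l=R(x_l)+c_{ij}r(x_l),\qquad w_l=\frac{c_{ij}r(x_l)}{\psi_l}.$$

Then $\mathcal D\log\psi_l=-(1-w_l)A(x_l)+w_l(B(x_l)-\gamma_0)$, and

$$\begin{aligned}\frac{\partial_jG}{\partial_jP}-\frac{\partial_iG}{\partial_iP}&\overset{(a1)}=\mathcal D\log\frac{\psi_i}{\psi_j}\\&\overset{(a2)}=(w_i-w_j)(\gamma_i-\gamma_0)+(1-w_j)\big(A(x_j)-A(x_i)\big)+w_j\big(B(x_i)-B(x_j)\big),\end{aligned}$$

where $(a1)$ uses $\partial_lG=\partial_lP+\mathcal D\partial_lP$ and (4), and $(a2)$ regroups the terms.

The last two terms have strictly the sign of $x_i-x_j$, and the first has that sign or vanishes. Moving $x_i$ and $x_j$ toward each other along the level set therefore increases $G$. This motion stays in the cube, a contradiction. Since $\epsilon$ can be arbitrarily small, the claim follows. ∎

We also need an elementary case of variation diminishing [17].

**Lemma 3:** *Let $g\not\equiv0$ be continuous on $(0,\infty)$, nonnegative before some $t_*$ and nonpositive after it. Suppose that $L(z)=\int_0^\infty e^{-zt}g(t)\,dt$ converges absolutely for $z>0$. If $L(z_0)\ge0$, then $L(z)>0$ for all $z>z_0$.*

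*Proof.* The function $e^{zt_*}L(z)=\int e^{z(t_*-t)}g(t)\,dt$ is strictly increasing. ∎

## Appendix B: Proof of Theorem 1

Let $\mathbf x$ maximize $P$ subject to $\mathbf x\ge0$ and $\sum_mx_m=t$. At least $K$ workers are active. If exactly $K$ are, then $P$ is the product of their $Q(x_m)$. Since $(\log Q)'=1/r$ strictly decreases, these coordinates are equal. We may thus assume that more than $K$ workers are active.

*Step 1: At most one active coordinate is below the largest.* Suppose that $x_1>x_2\ge x_3>0$. Optimality gives $\partial_1P=\partial_2P$. By (4), the strictly convex function $R+c_{12}r$ then takes equal values at $x_1$ and $x_2$. Its derivative is therefore negative on $(0,\xi)$ for some $\xi>x_2$.

Passing from $c_{12}$ to $c_{23}$ replaces $\omega_3$ by the larger $\omega_1$ in (5), so $c_{23}\le c_{12}$. Thus $R+c_{23}r$ also strictly decreases on $(0,\xi)$. Now replace $(x_2,x_3)$ by $(x_2+\delta,x_3-\delta)$, which leaves $c_{23}$ unchanged. By (4), $dP/d\delta>0$ for small $\delta>0$, contradicting optimality.

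*Step 2: No active coordinate is below the largest.* Otherwise there are $n\ge K$ coordinates equal to $x$ and one equal to $y\in(0,x)$. Vary $y$ with $nx+y=t$, and put $\rho=(K-1)/n\in(0,1)$. Evaluating (4) with binomial probabilities gives

$$\frac{dP}{dy}=q(y)\Pr\big[\mathrm{Bin}(n,Q(x))=K-1\big]\,(1-v-w),\tag{6}$$

where

$$v=(1-\rho)\frac{R(y)}{R(x)},\qquad w=\rho\,\frac{r(y)}{r(x)}.$$

At the maximizer $v+w=1$, and hence

$$w\Big(\frac{r(x)}{r(y)}-1\Big)=\rho-w=v-(1-\rho)=v\Big(1-\frac{R(x)}{R(y)}\Big).\tag{7}$$

It follows that

$$\begin{aligned}n\frac{d(v+w)}{dy}&\overset{(b1)}=w\big[n\beta(y)+\beta(x)\big]-v\big[n\alpha(y)+\alpha(x)\big]\\&\overset{(b2)}<\frac{n+1}{x-y}\left[w\Big(\frac{r(x)}{r(y)}-1\Big)-v\Big(1-\frac{R(x)}{R(y)}\Big)\right]\overset{(b3)}=0,\end{aligned}$$

where $(b1)$ uses $dx/dy=-1/n$; $(b2)$ uses Lemma 1 and $n\alpha(y)+\alpha(x)\ge\frac{n+1}2(\alpha(y)+\alpha(x))$; and $(b3)$ is (7). By (6), $d^2P/dy^2>0$, which is impossible at a maximum. ∎

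## Appendix C: Proof of Theorem 2

As $t\to0$, we have $P_n(t)\sim\theta_n(t^U/U!)^K$, where

$$\theta_n=\binom nKn^{-KU},\qquad \frac{\theta_n}{\theta_{n-1}}=\frac{(1-1/n)^{KU}}{1-K/n}\quad(n>K).$$

The function $(1-s/K)^{KU}-1+s$ is strictly convex on $[0,1]$. It vanishes with negative slope at $0$ and is positive at $1$, so it has exactly one root in $(0,1)$. Taking $s=K/n$ shows that the inequality defining $n_0$ holds exactly for $K\le n\le n_0$. The function converges to $e^{-Us}-1+s$, so its root tends to $s_U$ and $K/n_0\to s_U$.

Equality in that inequality would mean $(n-1)^{KU}=(n-K)n^{KU-1}$, which is impossible modulo $n$. Thus $\theta_n$ strictly increases up to $n_0$ and strictly decreases afterwards. By Theorem 1, the unique optimal size for small $t$ is $\min\{M,n_0\}$. This proves that (2) is necessary.

Suppose that $n<n'$ and $P_{n'}(t)\ge P_n(t)$. Then $\tau_p(\mathbf u_n)\ge\tau_p(\mathbf u_{n'})$ at $p=P_n(t)$. By Lemma 2 this persists for larger $p$, so $P_{n'}\ge P_n$ at all later times. Hence $n(t)$ is nondecreasing. Under (2) it starts at $M$ and so stays there, which proves sufficiency.

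Finally, $-t^{-1}\log(1-P_n(t))\to1-(K-1)/n$ as $t\to\infty$. The limit strictly increases in $n$, so $n(t)=M$ for large $t$. ∎

## Appendix D: Proof of Theorem 3

*Step 1: Maximizers of $h$ are flat.* The function

$$h(\boldsymbol\lambda)=\int_0^\infty P(t\boldsymbol\lambda)\,t^{-2}dt$$

is homogeneous of degree one, and it is continuous because $\mathbb E[1/\Gamma_m]<\infty$. It may be differentiated twice under the integral in the active coordinates, since $q(x)/x$ and $q'(x)$ are bounded and decay exponentially.

Let $\boldsymbol\lambda$ attain the maximum $h^*$ on $\Delta_M$, and suppose that it is not flat. Theorem 1 with $M=K$ excludes the case of exactly $K$ active workers, so there are more. Restrict all derivatives to the active coordinates.

The function $h(\boldsymbol\lambda')-h^*\sum_m\lambda'_m$ is nonpositive and vanishes at $\boldsymbol\lambda$. Hence every $\partial_mh$ equals $h^*$ there, and the Hessian $H$ is negative semidefinite. Homogeneity gives $H\boldsymbol\lambda=0$. Let $\mathbf v$ agree with $\boldsymbol\lambda$ on the slowest active workers and vanish elsewhere. Then

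$$\mathbf v^\top H(\boldsymbol\lambda-\mathbf v)=-\mathbf v^\top H\mathbf v\ge0 .$$

After relabeling, some pair therefore satisfies $\lambda_1>\lambda_2>0$ and $H_{12}\ge0\ge H_{22}$.

Replace $\lambda_2$ by a variable $z$ and keep the other speeds fixed. Let $a(t),b(t)$ be the probabilities in (4) for this pair at time $t$. Let $\chi(t)$ be the probability that exactly $K-1$ workers other than worker 2 have acknowledged by time $t$. None of these depends on $z$, and

$$\partial_1\partial_2h=\int_0^\infty q(zt)\,q(\lambda_1t)\,\big(b(t)-a(t)\big)\,dt,$$

$$\partial_2^2h=\int_0^\infty q'(zt)\chi(t)\,dt=-\frac1z\int_0^\infty q(zt)\chi'(t)\,dt .$$

By (5), $b/a$ decreases from $\infty$ to $0$, so $b-a$ changes sign once, from positive to negative. Also $\chi'=f_{K-1}-f_K$, where $f_k$ is the density of the $k$th acknowledgment among the workers other than 2. By the Bapat–Kochar theorem, $\chi'$ has the same sign pattern.

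Since $q(zt)$ is proportional to $z^{U-1}t^{U-1}e^{-zt}$, Lemma 3 applies to both integrals. It gives $\partial_1\partial_2h>0>\partial_2^2h$ for all $z>\lambda_2$. Thus $\partial_2h-\partial_1h$ strictly decreases on $[\lambda_2,\lambda_1]$. But it vanishes at $z=\lambda_2$ by optimality and at $z=\lambda_1$ by symmetry, a contradiction.

*Step 2: The best size.* Put $\varphi(p)=p/Q^{-1}(p)$, extended continuously by $\varphi(0)=\varphi(1)=0$. It increases to its maximum $1/c_U$ at $\kappa_U$ and then decreases. Since $Q(\Gamma_{K:n})$ has the law $\mathrm{Beta}(K,n-K+1)$,

$$h_n=\binom{n-1}{K-1}\int_0^1\varphi(p)\,p^{K-2}(1-p)^{n-K}dp=\frac{\mathbb E[\varphi(V_n)]}{K-1},\tag{8}$$

where $V_n\sim\mathrm{Beta}(K-1,n-K+1)$. In particular, $h_n\to0$ as $n\to\infty$, so $n_1$ is finite.

The distribution function of $V_{n+1}$ exceeds that of $V_n$ by a positive multiple of $p^{K-1}(1-p)^{n-K+1}$. Therefore $h_n-h_{n+1}$ has the sign of

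$$\int_0^1\varphi'(p)\,p^{K-1}(1-p)^{n-K+1}dp .$$

Substitute $1-p=e^{-t}$. By Lemma 3, once this integral is nonnegative, it is positive for all larger $n$. Hence $h_n$ strictly increases up to $n_1$ and is nonincreasing afterwards. Step 1 now identifies the maximum of $h$, and (3) follows from Jensen's inequality and (8).

The variable $V_n$ has mean $(K-1)/n$ and variance at most $1/(4K)$. Uniform continuity of $\varphi$ gives $(K-1)h_n=\varphi(K/n)+o(1)$ uniformly in $n$, so $K/n_1\to\kappa_U$. Consequently $\Gamma_{K:n_1}\to x_U$ in probability. Its second moments are bounded, because $\Gamma_{K:n}^2\le\sum_{m\le n}\Gamma_m^2/(n-K+1)$. Thus $\bar T_{n_1}/K\to x_U/\kappa_U=c_U$.

*Step 3: The average runtime.* The case $M=K$ follows from Theorem 1. Let $K<M\le n_1$, and let $\boldsymbol\lambda\ne\mathbf u_M$ have at least $K$ active workers. Then

$$\bar T(\boldsymbol\lambda)h(\boldsymbol\lambda)\overset{(c1)}=\iint_{0<p<p'<1}\left(\frac{\tau_{p'}(\boldsymbol\lambda)}{\tau_p(\boldsymbol\lambda)}+\frac{\tau_p(\boldsymbol\lambda)}{\tau_{p'}(\boldsymbol\lambda)}\right)dp\,dp'\overset{(c2)}\ge\bar T_Mh_M,$$

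where $(c1)$ writes both expectations through quantiles, and $(c2)$ uses Lemma 2 and the monotonicity of $s+1/s$ on $[1,\infty)$. Steps 1 and 2 give $h(\boldsymbol\lambda)<h_M$, so $\bar T(\boldsymbol\lambda)>\bar T_M$. ∎

## Appendix E: Proof of Theorem 4

Minimizers exist because $\bar T$ is lower semicontinuous. Theorem 3 covers $M\le n_1$. Take any sequence of minimizers with $K\to\infty$ and $M>n_1$. It suffices to show that they are eventually flat, with $(1+o(1))K/\kappa_U$ active workers. Rescale them so that $\sum_m\lambda_m=Kc_U$. Comparison with $\mathbf u_{n_1}$ then gives $\bar T\le1+o(1)$.

*Step 1: Almost all speed belongs to workers with speed near $x_U$.* The number of acknowledgments by time $t$ has mean $\nu(t)=\sum_mQ(\lambda_mt)\le Kt$ and variance at most $\nu(t)$. Also $\nu'\le Kc_U$.

We claim that $\nu(1)/K\to1$. Otherwise $\nu(1+\delta)\le(1-\delta)K$ along a subsequence, for some $\delta>0$. Chebyshev's inequality would give $\Pr[T>1+\delta]\to1$, contradicting the bound on $\bar T$. Hence

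$$\sum_m\Big(\frac{\lambda_m}{c_U}-Q(\lambda_m)\Big)=o(K).$$

Outside any neighborhood of $x_U$, the ratio $Q(x)/x$ is bounded away from its maximum $1/c_U$. So there is a sequence $\epsilon_K\to0$ such that the workers with $|\lambda_m-x_U|>\epsilon_K$ have total speed $o(K)$. Call the others *typical*.

There are $(1+o(1))K/\kappa_U$ typical workers. On $[1/2,2]$ they contribute $\Omega(K)$ both to $\nu'$ and to the variance. In particular, $\nu(t_0)=K$ for some $t_0=1+o(1)$.

*Step 2: Estimates for a pair.* Fix any two active workers, labeled 1 and 2, and define $a(t),b(t)$ as in Appendix D. All estimates below are uniform in the pair. Let $Y_k$ be the $k$th acknowledgment time among the other workers. Each acknowledgment requires a new completed update, so

$$Z:=\int_0^\infty a(t)\,dt=\mathbb E[Y_K-Y_{K-1}]\ge\frac1{Kc_U}.$$

Put $\mathcal I=[t_0-K^{-1/3},t_0+K^{-1/3}]$. At its endpoints, the mean number of acknowledgments differs from $K$ by $\Omega(K^{2/3})$. By Bernstein's inequality, $Y_{K-2}$ and $Y_K$ both lie in $\mathcal I$ except with probability $e^{-\Omega(K^{1/3})}$.

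Since $\kappa_U<1$, a positive fraction of the typical workers acknowledge no earlier than $Y_K$. Bounding $Y_K^6$ by a constant times the average sixth power of the typical acknowledgment times gives $\mathbb E[Y_K^6]=O(1)$. As $a+b=\Pr[Y_{K-2}\le t<Y_K]$, the Cauchy–Schwarz inequality yields

$$\int_{\mathcal I^c}(1+t^2)(a+b)\,dt=o(Z).\tag{9}$$

A sum of independent Bernoulli variables with variance $\sigma^2$ has a characteristic function bounded in modulus by $e^{-2\sigma^2\xi^2/\pi^2}$ for $|\xi|\le\pi$. On $\mathcal I$ we have $\sigma^2=\Omega(K)$, so Fourier inversion gives

$$|a-b|\le\frac1{2\pi}\int_{-\pi}^{\pi}|\xi|\,e^{-2\sigma^2\xi^2/\pi^2}d\xi=O(1/K).$$

Therefore

$$\int_{\mathcal I}|a-b|\,dt=O(K^{-4/3})=o(Z).\tag{10}$$

Give the pair arbitrary positive speeds $z_1,z_2$, and put $D_i=-\partial_i\bar T$. By (4),

$$D_2=\int_0^\infty t\,q(z_2t)\big[a+(b-a)Q(z_1t)\big]dt .$$

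The functions $q$, $q'$, $xq'(x)$ and $xq''(x)$ are bounded, and $\mathcal I$ shrinks to the point $1$. Differentiating under the integral and applying (9) and (10), we obtain, uniformly in $z_1,z_2$,

$$\frac{D_2}Z=q(z_2)+o(1),\qquad \frac{\partial_2D_2}Z=q'(z_2)+o(1),\qquad \frac{\partial_1D_2}Z=o(1).\tag{11}$$

The same estimates hold with the indices exchanged.

*Step 3: All active speeds are equal.* By homogeneity, $\boldsymbol\lambda$ minimizes $(\sum_m\lambda_m)\bar T(\boldsymbol\lambda)$ without a budget constraint. The first-order conditions say that $D_m$ has a common positive value on the active workers. The second-order condition in coordinate $m$ reads $-2D_m-Kc_U\,\partial_mD_m\ge0$, so $\partial_mD_m<0$.

Pair any active worker $m$ with a different, typical worker. By (11),

$$q(\lambda_m)=q(x_U)+o(1),\qquad q'(\lambda_m)\le o(1).$$

The function $q$ vanishes at $0$ and at infinity. The equation $q(x)=q(x_U)$ has exactly one root besides $x_U$, and $q'$ is positive there. Hence all active speeds converge to $x_U$ uniformly, which gives the stated number of active workers.

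Finally, suppose that two active speeds satisfy $\lambda_1>\lambda_2$. Keep $z_1=\lambda_1$ and let $z_2$ range over $[\lambda_2,\lambda_1]$. For large $K$, (11) gives

$$\partial_2(D_2-D_1)=Z\big(q'(x_U)+o(1)\big)<0$$

throughout this interval, because $x_U>U-1$. Yet $D_2-D_1$ vanishes at the left endpoint by optimality and at the right endpoint by symmetry. This contradiction shows that $\boldsymbol\lambda$ is flat. ∎
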